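\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{\textbf{Gradient Methods Escape Saddle Points at the\\ Accelerated Rate in Every Norm of Type 2}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Euclidean norm, accelerated gradient descent finds an $\epsilon$-second-order stationary point with $\tilde O(\epsilon^{-7/4})$ gradients, almost independently of the dimension $d$. We ask which norms permit such a guarantee, and show that the governing quantity is the type-2 constant $T$. Whenever $T$ is polylogarithmic in $d$, a randomized method needs $\mathrm{polylog}(d)\,\epsilon^{-7/4-\alpha}$ gradients, for any fixed $\alpha>0$. Conversely, in every norm, recognizing a strict saddle point takes $\Omega(T^2/\log^4 d)$ queries. The condition is polynomially weaker than uniform smoothness. We construct a norm with $T=O(\sqrt{\log d})$ that is far from every uniformly smooth norm. In this norm all deterministic methods need $\Omega(\epsilon^{-2})$ gradients even to find a first-order stationary point, so randomization is necessary for acceleration itself. The main tool is a structure theorem for Gaussian mixtures: under any finitely supported prior on the covariance, after $O(\log d)$ samples the conditional law of the next sample is close to a Gaussian in Wasserstein distance.
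\end{abstract}

\section{Introduction}

A useful guarantee for nonconvex optimization has to exclude strict saddle points. Work beginning with \cite{ge,jin17} shows that gradient methods can do this at little extra cost. Jin, Netrapalli and Jordan \cite{jnj} proved that a perturbed form of Nesterov's accelerated gradient descent (AGD) reaches an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-7/4})$ iterations. The exponent improves on the exponent $2$ of gradient descent and is now known to be optimal \cite{zhou,zhang}. The dimension enters only through logarithms.

Both features depend on the norm in which smoothness is measured. An average of many local terms is naturally smooth in the max norm. The sign-based and orthogonalized updates used to train neural networks are steepest descent in the max norm and the spectral norm \cite{bn}. Converting the Euclidean theorem to the max norm costs a factor $d^{7/2}$. Steepest descent is dimension-free in every norm, but it takes $\epsilon^{-2}$ steps and may stop at a saddle. Eigenvectors of the Hessian do not repair this. A negative eigenvector can be so long in the given norm that the quadratic model fails before the function has decreased.

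In online convex optimization the role of the norm is well understood: the attainable rates are determined by martingale type, or equivalently by uniform smoothness \cite{pisier75,sst}. We ask the corresponding question for nonconvex problems. \textbf{In which norms can a gradient method escape saddle points with almost no dependence on the dimension, and does acceleration survive in them?}

The answer is given by the \emph{type-2 constant} $T$, which measures how fast sums of independent vectors grow.
\begin{itemize}
\item If $T$ is polylogarithmic in $d$, second-order stationary points can be found with the optimal exponent $7/4$, up to an arbitrarily small loss, and with polylogarithmic dependence on $d$ (Theorem~\ref{thm:main}).
\item In every norm, the cost of recognizing a strict saddle point is bounded above and below by powers of $T$, up to logarithms (Theorem~\ref{thm:converse}).
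\item Uniform smoothness is not the right condition, and randomization cannot be removed. There is a norm of polylogarithmic type, polynomially far from all uniformly smooth norms, in which steepest descent is optimal among deterministic methods (Theorem~\ref{thm:separation}).
\end{itemize}
These are results on oracle complexity. Our algorithm has nested loops, and one of its steps is a statistical rule obtained from a minimax theorem. We make no claim about running time.

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
\toprule
\textbf{Task} & \textbf{Norm} & \textbf{Source} & \textbf{Gradients}\\
\midrule
First-order & any & steepest descent & $O(\epsilon^{-2})$\\
stationary point & Euclidean & \cite{lilin,zhou,zhang} & $\Theta(\epsilon^{-7/4})$, with or without randomness\\
 & one of small type & \textbf{Theorem~\ref{thm:separation}} & $\Omega(\epsilon^{-2})$ without randomness\\
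\midrule
Second-order & Euclidean & \cite{jnj} & $\tilde O(\epsilon^{-7/4})$\\
stationary point & any of small type & \textbf{Theorem~\ref{thm:main}} & $\tilde O(\epsilon^{-7/4-\alpha})$ for every fixed $\alpha>0$\\
\midrule
Saddle test & any & \textbf{Theorem~\ref{thm:converse}} & $T^{\Theta(1)}$, up to logarithms\\
\bottomrule
\end{tabular}
\caption{Oracle complexity. ``Small type'' means $T=\mathrm{polylog}(d)$.}
\label{tab}
\end{table}

Table~\ref{tab} compares our results with the closest earlier ones.

\textbf{Stationary points in the Euclidean norm:} The rate $\tilde O(\epsilon^{-7/4})$ was obtained with Hessian-vector products in \cite{agarwal,cdhs18} and with gradients in \cite{cdhs17,jnj}. For first-order points, Li and Lin \cite{lilin} removed the logarithm. Following \cite{cdhs21}, matching lower bounds were proved by Zhou \cite{zhou} for deterministic methods and by Zhang et al.\ \cite{zhang} for randomized ones. Our outer loop alternates between negative curvature steps and convex subproblems, as in \cite{cdhs18}.

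\textbf{Optimization in general norms:} With only a Lipschitz gradient, convex minimization in the max norm cannot be accelerated in high dimension \cite{gn}. Our upper bound uses the Lipschitz Hessian to get around this. Closest in spirit is the work of Bhattiprolu, Lee and Naor \cite{bln}. They identified type 2 as the condition for polynomial-time approximation of a quadratic form over a convex body, given the whole matrix and a suitable oracle for the body. We see the matrix only through a few products with vectors. The existence of the quadratic certificates that we compute goes back to Kwapie\'n's factorization theorem \cite{kwapien}. James \cite{james} showed in infinite dimension that type 2 does not imply uniform smoothness.

\textbf{Pinning and localization:} Conditioning on a few coordinates of a random vector makes most pairs of the others nearly independent \cite{montanari,rt}. Our structure theorem combines this idea with stochastic localization \cite{eldan,am} and the martingale coupling of \cite{emz}. It can be read as a nearly dimension-free version of the Kac--Bernstein theorem, according to which independence and rotation invariance force a Gaussian law.

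\subsection{Main Techniques}

\textbf{Escape or convexify:} We sample from the bottom of the spectrum of the Hessian and use AGD to move the sample to a nearby vector that is short in the given norm. If this succeeds, we have an escape direction. Otherwise we add a quadratic penalty that is small on the unit ball and lifts the bottom of the spectrum. After polylogarithmically many rounds the penalties certify that no escape direction exists.

\textbf{Gaussian pinning:} The penalty must work for the whole sampling distribution, whose rank can be far larger than the number of samples. Fitting the samples is therefore not enough. By the minimax theorem we may assume that the covariance is drawn from a known prior. We prove that after a few samples the next one is almost a Gaussian of \emph{known} covariance. For such a Gaussian, type 2 supplies the penalty.

\textbf{Linearization in levels:} Pinning is accurate only in a known metric, and paying for the full condition number would destroy acceleration. We instead differentiate the solution of a convex subproblem with respect to its Gaussian input, which gives exactly Gaussian samples. These are used to reduce the condition number over several levels, each needing only moderate accuracy.

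\section{Preliminaries}

\subsection{Notation}

Fix a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $|v|_M^2=v^\top Mv$. For symmetric $H$ and $K>0$, let
\[
\|H\|=\max_{\|u\|,\|v\|\le1}u^\top Hv,\qquad \lambda(H)=\min_{\|u\|=1}u^\top Hu,\qquad \cY_K=\{Y\succeq0:\|Y\|\le K\}.
\]
In the upper bound we use John's theorem to choose coordinates with $|v|/\sqrt d\le\|v\|\le|v|$. All Gaussian vectors are centered. The letters $c,C$ and the symbols $O,\Omega$ refer to absolute constants.

An algorithm knows the norm and the problem parameters. A query returns $f(x)$ and $\nabla f(x)$, and all other computation is free. Our algorithm uses only the gradients.

\subsection{Convex Setting}

Acceleration enters through the following case of the convergence theorem for inexact proximal AGD, applied in the inner product of $M$.

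\begin{theorem}[{\cite[Proposition 4]{slb}}]\label{thm:agd}
Let $0\prec M\preceq B\preceq\kappa M$, with $M$ and $\kappa$ known. Let $h\ge0$ be a known convex function with $h(0)=0$, and let
\begin{equation}\label{eq:solve}
z=\arg\min_w\ \tfrac12|w|_B^2-\la x,w\ra+h(w).
\end{equation}
For $0<\zeta<1/2$, proximal AGD finds $\hat z$ with $|\hat z-z|_B\le\zeta|x|_{B^{-1}}$ using $O(\sqrt\kappa\log(1/\zeta))$ products with $B$. Each product may have an error of $M^{-1}$-norm at most $c\zeta|x|_{B^{-1}}/\kappa$.
\end{theorem}

We call one computation of \eqref{eq:solve} a \emph{solve}. Quadratic $h$ gives linear systems.

\subsection{Nonconvex Setting}

\begin{definition}
A function $f\in C^2(\R^d)$ is \textbf{$\ell$-smooth and $\rho$-Hessian Lipschitz} if $\|\nabla^2f(x)\|\le\ell$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$. A point $x$ is \textbf{$\epsilon$-first-order stationary} if $\|\nabla f(x)\|_*\le\epsilon$. It is \textbf{$\epsilon$-second-order stationary} if also $\lambda(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.
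\end{definition}

The quotient $(\nabla f(x+tv)-\nabla f(x))/t$ is within $\rho t\|v\|^2/2$ of $\nabla^2f(x)v$. So a Hessian-vector product of any desired accuracy costs one more gradient.

\begin{definition}
The (Gaussian) \textbf{type-2 constant} is the least $T$ such that, for all vectors $v_1,\dots,v_n$ and independent standard normal $g_1,\dots,g_n$,
\[
\E\Big\|\sum_i g_iv_i\Big\|^2\le T^2\sum_i\|v_i\|^2 .
\]
\end{definition}

Always $1\le T\le\sqrt d$. The $\ell_p$ and Schatten-$p$ norms with $2\le p\le\infty$ have $T=O(\sqrt{\log 2d})$, and $\ell_p$ with $p\le2$ has $T=\Theta(d^{1/p-1/2})$ \cite{tj}. By Carath\'eodory's theorem and Jensen's inequality, for any Gaussian $g$ and any square-integrable random vector $F$,
\begin{equation}\label{eq:type}
\E gg^\top\preceq\E FF^\top\quad\Longrightarrow\quad\E\|g\|^2\le T^2\,\E\|F\|^2 .
\end{equation}

\section{Main Results}

Algorithm~\ref{alg:main} relies on a subroutine, Curvature-Search, given in Lemma~\ref{lem:search}. It returns either a direction of negative curvature or a small quadratic form $Q$ that makes the local model convex.

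\begin{algorithm}[t]
\caption{Escape or Convexify $(x_0,\gamma,r)$}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=0,1,\dots$}
\State $g\gets\nabla f(x_t)$; run Curvature-Search on $H=\nabla^2f(x_t)$ with threshold $\gamma$
\If{it returns a direction $u$}
\State choose the sign of $u$ so that $\la g,u\ra\le0$; \ $x_{t+1}\gets x_t+ru$
\Else\ (it returns a matrix $Q$)
\State $s\gets\arg\min_s\ \la g,s\ra+\frac12|s|^2_{H+2Q}+\frac\gamma2\|s\|^2$
\State \textbf{if} $\|s\|\le r$ \textbf{return} $x_t+s$; \textbf{else} $x_{t+1}\gets x_t+rs/\|s\|$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Setting of hyperparameters:} Let $J\ge1$ be an integer, the number of levels. Let $\Delta$ bound the initial gap, let $\delta$ be the failure probability, and let $C_0$ be a large absolute constant. Set
\begin{equation}\label{eq:param}
\chi=\log\frac{3d\ell\Delta}{\epsilon^2\delta},\qquad K=(2T)^{C_0J}\chi,\qquad\gamma=\frac{\sqrt{\rho\epsilon}}{4K},\qquad r=\frac\gamma\rho .
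\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz in a norm with type-2 constant $T$. Let $0<\epsilon\le\ell^2/\rho$, $0<\delta<1$ and $\Delta\ge\max\{f(x_0)-\inf f,\sqrt{\epsilon^3/\rho}\}$, and put $\kappa=\ell/\sqrt{\rho\epsilon}$. For every $J\ge1$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\epsilon$-second-order stationary point after at most
\[
(2T)^{O(J)}\,\kappa^{5/J}\,\chi^{O(1)}\cdot\frac{\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}
\]
gradient evaluations.
\end{theorem}

The best choice of $J$ makes the overhead $(2T\chi)^{O(1)}\exp(O(\sqrt{\log 2T\,\log\kappa}))$, so the rate is $\epsilon^{-7/4-o(1)}$.

No norm of large dimension allows a smaller exponent. In a Euclidean space of sufficiently large dimension $k$, randomized methods need $\Omega(\ell^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4})$ queries for small $\epsilon$ \cite[Theorem 3.1]{zhang}. If $d$ is large enough, Dvoretzky's theorem gives $\Psi:\R^k\to\R^d$ with $|v|\le\|\Psi v\|_*\le2|v|$. Composing the hard functions with $\Psi^\top$ transfers the bound.

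\medskip\noindent\textbf{Type 2 is necessary:} Let $0<\gamma<1/8$. In the \emph{saddle test with tolerance $\gamma$}, we are given $f$ with $\ell=\rho=1$ and $\nabla f(0)=0$. We must decide, with probability $2/3$, whether $\lambda(\nabla^2f(0))\le-1/8$ or $\lambda(\nabla^2f(0))\ge-\gamma$. Any method that finds escape directions solves this test.

\begin{theorem}\label{thm:converse}
In every norm on $\R^d$, the saddle test with tolerance $\gamma$ requires $\Omega(\gamma^2T^2/\log^4 2d)$ queries. On the other hand, for some $n=(2T\log3d)^{O(1)}$, the test with tolerance $1/n$ can be solved with $n$ queries.
\end{theorem}

Thus polylogarithmically many queries suffice, at some inverse polylogarithmic tolerance, if and only if $T$ is polylogarithmic. This converse concerns a given saddle point. It does not exclude a method that travels to some other second-order stationary point.

\medskip\noindent\textbf{Smoothness is not necessary, and randomness is:} In Euclidean space, randomization does not improve the rate for first-order points \cite{lilin,zhang}. In other norms it changes the exponent.

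\begin{theorem}\label{thm:separation}
For every sufficiently small $\epsilon$ there is a norm on $\R^d$, with $d=\epsilon^{-\Theta(1)}$ and $T=O(\sqrt{\log d})$, that has the following properties.
\begin{enumerate}
\item[(a)] With $\ell=\rho=\Delta=1$, every deterministic algorithm needs $\Omega(\epsilon^{-2})$ queries to find an $\epsilon$-first-order stationary point. A randomized algorithm finds an $\epsilon$-second-order stationary point with $\epsilon^{-7/4-o(1)}$ queries.
\item[(b)] If $h(0)=0$, $h\ge\frac12\|\cdot\|^2$, and $\nabla h$ is $S$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, then $S=\Omega(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\section{Overview of Analysis}

This section states the lemmas behind Theorem~\ref{thm:main}. Section~\ref{sec:pin} solves a statistical problem, Section~\ref{sec:lin} turns that solution into quadratic penalties, and Section~\ref{sec:frame} builds Curvature-Search from the penalties. The proofs are in the appendices. Solves are treated as exact until Appendix~\ref{app:precision}, which removes this assumption.

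\subsection{Gaussian Pinning}\label{sec:pin}

A covariance matrix cannot be estimated from $O(\log d)$ samples. Nevertheless, what remains unknown about it after so few samples has little effect on the shape of the next sample.

\begin{lemma}[Pinning]\label{lem:pin}
Let $0<\eta<1$ and $S=\lceil(14/\eta)^3(2+\log d)\rceil$. Let $\Sigma$ be a random positive definite matrix, taking finitely many values, with $\tr\Sigma\le1$. Given $\Sigma$, let $b_1,b_2,\dots$ be independent $N(0,\Sigma)$ vectors. Then there are $s\le S$ and a random vector $g$, on an extended probability space, such that $g$ is Gaussian conditionally on $b_1,\dots,b_s$ and
\[
\E|b_{s+1}-g|^2\le\eta .
\]
\end{lemma}

The lemma does not involve the norm. Together with type 2 it has the following consequence, in which no prior appears. If a Gaussian vector is close to a ball of the dual norm, then a few samples suffice to find an ellipsoid, inside a somewhat larger ball, that nearly contains a fresh sample.

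\begin{lemma}[Learning]\label{lem:learn}
Let $M\succ0$, $K>0$ and $0<\eta<1$. There is a measurable rule that maps $O(\eta^{-3}\log2d)$ vectors to a matrix $Y\in\cY_K$ and has the following property. Suppose $b$ is a nondegenerate Gaussian with $\E|b|^2_{M^{-1}}\le1$, and some random vector $a$ satisfies
\[
\E\big[\,|b-a|^2_{M^{-1}}+T^2\|a\|_*^2/K\,\big]\le\eta .
\]
If the rule is applied to independent copies of $b$, then $\E|b|^2_{(M+Y)^{-1}}\le9\eta$.
\end{lemma}

\subsection{Linearization}\label{sec:lin}

For $B\succ0$ and $\mu>0$, Fenchel duality gives
\begin{equation}\label{eq:v}
v(x):=\max_z\big\{2\la x,z\ra-|z|_B^2-\mu\|z\|^2\big\}=\min_a\big\{|x-a|^2_{B^{-1}}+\|a\|_*^2/\mu\big\}.
\end{equation}
Replacing the penalty $\mu\|z\|^2$ by $|z|_Y^2$ would give the value $|x|^2_{(B+Y)^{-1}}$. The next lemma finds a small $Y$ that penalizes a Gaussian input almost as effectively as the norm does.

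\begin{lemma}[Linearization]\label{lem:lin}
Let $0\prec M\preceq B\preceq\kappa M$, with $M$ and $\kappa$ known. Let $x$ be a nondegenerate Gaussian that we can sample, and let $\Phi=\E|x|^2_{B^{-1}}$. Using $O(J^6\kappa^{5/J}\log2d)$ samples and solves, one can compute a random $Y\succeq0$ with $\|Y\|\le CJ^2T^{2J+2}\mu$ such that, for $x$ independent of $Y$,
\[
\E|x|^2_{(B+Y)^{-1}}\le\E v(x)+10^{-3}\,\Phi .
\]
\end{lemma}

\subsection{Main Framework}\label{sec:frame}

Suppose we know that $H\succeq-P$. Algorithm~\ref{alg:halve} either escapes or replaces $P$ by $P/2$ plus a small matrix. Its progress is measured by the trace of a large negative power of a matrix, a potential used for spectral sparsification in \cite{ls}.

\begin{algorithm}[t]
\caption{Halve $(H,P,\gamma)$}\label{alg:halve}
\begin{algorithmic}[1]
\State $R\gets0$; \ $q\gets\lceil20\log d\rceil+2$; \ $\mu\gets2\gamma$
\For{$N=\lceil C\log(3d/\delta)\rceil$ rounds}
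\State let $B=H+2P+R$ and $M=P+R$
\State let $x=(PB^{-1})^{q-1}P^{1/2}\xi$, where $\xi\sim N(0,I)$
\State draw one sample of $x$ and compute the maximizer $z$ in \eqref{eq:v}
\State \textbf{if} $z^\top Hz\le-\frac32\gamma\|z\|^2$ \textbf{return} the direction $z/\|z\|$
\State compute $Y$ by Lemma~\ref{lem:lin}, using fresh samples of $x$; \ $R\gets R+Y$
\EndFor
\State \textbf{return} $R$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Halving]\label{lem:halve}
Let $P\succ0$ and $-P\preceq H\preceq\kappa P$. Algorithm~\ref{alg:halve} returns either $u$ with $\|u\|=1$ and $u^\top Hu\le-\gamma$, or a matrix $R\in\cY_{K_0\gamma}$, where $K_0=CNJ^2T^{2J+2}$. The probability that it returns $R$ with $H\not\succeq-(P/2+R)$ is at most $\delta$.
\end{lemma}

Repeated halving first produces a preconditioner for $H$ and then a certificate.

\begin{lemma}[Curvature-Search]\label{lem:search}
Let $\|H\|\le\ell$, $0<\gamma\le\ell$ and $\chi_0=\log(3d\ell/(\gamma\delta))$. There is an algorithm that uses $(2J\chi_0)^{O(1)}(\ell/\gamma)^{1/2+5/J}$ products with $H$ and, with probability at least $1-\delta$, returns one of the following:
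\begin{itemize}
\item a direction $u$ with $\|u\|=1$ and $u^\top Hu\le-\gamma$;
\item a matrix $Q\succ0$ with $-Q\preceq H\preceq(2\ell/\gamma)Q$ and $\|Q\|\le CJ^2T^{2J+2}\chi_0\gamma$.
\end{itemize}
\end{lemma}

Every iteration of Algorithm~\ref{alg:main} except the last decreases $f$ by $\gamma^3/(3\rho^2)$ and costs about $\sqrt{\ell/\gamma}$ gradients. This gives Theorem~\ref{thm:main}.

\section{Conclusions}

The type-2 constant decides whether saddle points can be recognized and escaped with few gradients. Whenever they can, the Euclidean exponent $7/4$ is attainable in the limit. The condition involves independent sums, and not martingales, because the Hessian stays fixed while we sample from it. Deterministic methods cannot use this, and in some norms they lose acceleration altogether.

Three questions remain. The first is whether the factor $\epsilon^{-o(1)}$ can be made polylogarithmic. It arises because each level of Lemma~\ref{lem:lin} loses a factor $T^2$. The second is whether a large type constant always makes it hard to find \emph{some} second-order stationary point of a function with bounded gap. The hard functions in Theorem~\ref{thm:converse} are quadratics, which are unbounded below. The third is for which norms the rule of Lemma~\ref{lem:learn} can be computed in polynomial time.

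\appendix

\section{Proof of Pinning and Learning Lemmas}

We use the following standard facts about Gaussian observations \cite{eldan,am}. Let $u,u'$ be random vectors with finite moments, let $\mathcal F$ be side information, and let $W$ be a Brownian motion independent of all three. Put $\theta(t)=tu+W(t)$. As a function of $\theta(t)$, the conditional mean $F=\E[u'\mid\mathcal F,\theta(t)]$ has Jacobian $A=\Cov(u',u\mid\mathcal F,\theta(t))$. Moreover
\begin{equation}\label{eq:filter}
dF=A\,d\widetilde W,\qquad \frac d{dt}\E|u'-F|^2=-\E\|A\|_F^2,
\end{equation}
where the innovation process $\widetilde W$ is a Brownian motion independent of $\mathcal F$. All laws below are finite mixtures of Gaussians. The conditional means and their derivatives therefore grow polynomially, which justifies differentiating under expectations.

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Let $\beta=\eta/14$ and $\nu=\E\tr\Sigma\le1$.

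\medskip\noindent\textbf{Step 1: a time at which one more sample helps little.}
Let $m_s(t)$ be the least mean squared error in estimating a fresh sample $b$ from $b_1,\dots,b_s$ and $tb+W(t)$. It is nonincreasing in $s$. The estimators $0$ and $b+W(t)/t$ give $m_s(t)\le\min\{\nu,d/t\}$. Revealing $\Sigma$ gives $m_s(t)\ge\E\tr\Sigma(I+t\Sigma)^{-1}\ge\nu-t$. Hence
\[
\sum_{s\ge0}\int_0^\infty\big(m_s(t)-m_{s+1}(t)\big)\frac{dt}t\le\int_0^\infty\min\{t,1,d/t\}\frac{dt}t=2+\log d .
\]
So there is $s<S$ such that $m=m_s$ and $\omega=m_s-m_{s+1}$ satisfy
\begin{equation}\label{eq:stall}
\int_0^\infty\omega(t)\,\frac{dt}t\le\beta^3 .
\end{equation}
We prove the lemma with $s+1$ in place of $s$. Write $u_2=b_{s+1}$ and $u_1=b_{s+2}$. From now on every conditional expectation also conditions on $b_1,\dots,b_s$.

Let $\theta_i=t_iu_i+W_i(t_i)$, with independent Brownian motions $W_1,W_2$, and define
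\[
F_i=\E[u_i\mid\theta_1,\theta_2],\qquad A_{ij}=\Cov(u_i,u_j\mid\theta_1,\theta_2),\qquad e_i=\E|u_i-F_i|^2 .
\]
Then $A_{ij}=\partial F_i/\partial\theta_j$ and $\partial e_i/\partial t_j=-\E\|A_{ij}\|_F^2$. Comparing with no observation and with an exact observation of the other sample gives
\begin{equation}\label{eq:sandwich}
m(t_i)-\omega(t_i)\le e_i\le m(t_i).
\end{equation}
In particular $\int_0^\infty\E\|A_{12}\|_F^2\,dt_2\le\omega(t_1)$.

We work on a ray $(t_1,t_2)=(t,\lambda t)$. For matrix processes on the ray, put $[A,A']=\int_0^\infty\E\tr(A^\top A')\,dt$ and $[A]=[A,A]^{1/2}$. By \eqref{eq:stall}, $\int_0^\infty[A_{12}]^2d\lambda\le\beta^3$. We can therefore fix $\lambda\in[1+\beta,1+2\beta]$ with $[A_{12}]\le\beta$. Integrating the derivatives of $e_1$ and $e_2$ along the ray gives $[A_{11}]^2\le\nu$ and $[A_{22}]^2\le\nu$.

\medskip\noindent\textbf{Step 2: rotation invariance.}
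Given $b_1,\dots,b_s$, the law of $(u_1,u_2)$ is invariant under the rotations generated by $\dot u_1=u_2$, $\dot u_2=-u_1$. Keep the noises fixed. The residuals $r_i=u_i-F_i$ then have derivatives
\[
\dot r_1=u_2-t_1A_{11}u_2+t_2A_{12}u_1,\qquad \dot r_2=-u_1-t_1A_{21}u_2+t_2A_{22}u_1 .
\]
Invariance gives $\E[\la\dot r_1,r_2\ra+\la r_1,\dot r_2\ra]=0$. Since $\E[u_jr_i^\top\mid\theta_1,\theta_2]=A_{ji}$, this reads
\[
e_1-e_2=(t_2-t_1)\,\E\big[\tr(A_{11}A_{22})+\tr(A_{12}^2)\big].
\]
We have $m(0)=\nu$ and $m(\infty)=0$, so Frullani's formula gives $\int_0^\infty(m(t)-m(\lambda t))\,dt/t=\nu\log\lambda$. Using \eqref{eq:stall}, \eqref{eq:sandwich} and $\tr(A_{12}^2)\le\|A_{12}\|_F^2$, we obtain
\begin{equation}\label{eq:step2}
[A_{11},A_{22}]\ge\frac{\nu\log\lambda-\beta^3}{\lambda-1}-\beta^2\ge\nu-2\beta .
\end{equation}

\medskip\noindent\textbf{Step 3: averaging out the noise.}
A bar denotes the conditional expectation given $u_1,u_2$. Fix $t$, condition on $u_1,u_2$, and expand in Hermite polynomials of the standard Gaussians $w_i=W_i(t_i)/\sqrt{t_i}$. A superscript $(j,k)$ denotes the component of degree $j$ in $w_1$ and degree $k$ in $w_2$. Since $\partial F_1/\partial w_i=\sqrt{t_i}A_{1i}$,
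\[
t_1\,\E\|A_{11}^{(j,k)}\|_F^2=(j+1)\,\E|F_1^{(j+1,k)}|^2,\qquad t_2\,\E\|A_{12}\|_F^2=\sum_{j,k}k\,\E|F_1^{(j,k)}|^2 .
\]
The symmetric identities hold for $F_2$. If $k\ge\max\{j,1\}$ then $j+1\le2k$, and if $j>k$ then $k+1\le j$. As $1\le\lambda\le2$,
\[
\sum_{k\ge\max\{j,1\}}\E\|A_{11}^{(j,k)}\|_F^2\le4\,\E\|A_{12}\|_F^2,\qquad\sum_{j>k}\E\|A_{22}^{(j,k)}\|_F^2\le\E\|A_{12}\|_F^2 .
\]
These two index sets cover every pair except $(0,0)$. By Cauchy--Schwarz and \eqref{eq:step2},
\begin{equation}\label{eq:step3}
[\bar A_{11},\bar A_{22}]\ge[A_{11},A_{22}]-3[A_{12}]\ge\nu-5\beta .
\end{equation}

\medskip\noindent\textbf{Step 4: decoupling the two samples.}
Let $F_+=\E[u_1\mid\theta_1,u_2]$ and $F_-=\E[u_2\mid\theta_2]$. Let $A_+$ and $A_-$ be their Jacobians in $\theta_1$ and $\theta_2$ respectively. Orthogonality of conditional expectations and \eqref{eq:sandwich} give
\[
\E|F_+-F_1|^2\le\omega(t),\qquad \E|F_--F_2|^2\le\omega(\lambda t).
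\]
Keeping only the Hermite components of degree one, we get
\[
t\,\E\|\bar A_+-\bar A_{11}\|_F^2\le\omega(t),\qquad\lambda t\,\E\|\bar A_--\bar A_{22}\|_F^2\le\omega(\lambda t).
\]
By \eqref{eq:stall}, both $[\bar A_+-\bar A_{11}]$ and $[\bar A_--\bar A_{22}]$ are at most $\beta$. Also $[\bar A_-]^2\le[A_-]^2\le\nu$ by \eqref{eq:filter}. So \eqref{eq:step3} gives $[\bar A_+,\bar A_-]\ge\nu-7\beta$.

\medskip\noindent\textbf{Step 5: the coupling.}
Let $\mathcal F$ be generated by $b_1,\dots,b_s,u_2$. Since $\E[u_1\mid\mathcal F]=0$, equation \eqref{eq:filter} gives $u_1=\int_0^\infty A_+\,d\widetilde W$, with $\widetilde W$ independent of $\mathcal F$. The whole process $\bar A_-$ is $\mathcal F$-measurable. Hence $g=\int_0^\infty\bar A_-\,d\widetilde W$ is Gaussian given $\mathcal F$, and $[A_+,\bar A_-]=[\bar A_+,\bar A_-]$. By the It\^o isometry,
\[
\E|u_1-g|^2=\nu+[\bar A_-]^2-2[\bar A_+,\bar A_-]\le14\beta=\eta.\qedhere
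\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Change coordinates so that $M=I$. The formula $\psi(b)^2=\min_a\{|b-a|^2+T^2\|a\|_*^2/K\}$ defines a norm with $\psi\le|\cdot|$. Call $\Sigma\succ0$ admissible if $\tr\Sigma\le1$ and $\E\psi(b)^2\le\eta$ for $b\sim N(0,\Sigma)$. The risk of a rule at $\Sigma$ is $\E|b|^2_{(I+Y)^{-1}}$. We need one rule, on $S$ samples, whose risk is at most $9\eta$ at every admissible $\Sigma$.

First fix a prior on finitely many admissible matrices, and take $s$ and $g$ from Lemma~\ref{lem:pin}. Then $\E\psi(g)^2\le4\eta$. Given $b_1,\dots,b_s$, choose $Y\in\cY_K$ measurably to minimize the conditional mean of $|g|^2_{(I+Y)^{-1}}$. By Lemma~\ref{lem:aux}(c), $\E|g|^2_{(I+Y)^{-1}}\le4\eta$. The triangle inequality in $L^2$ gives $\E|b_{s+1}|^2_{(I+Y)^{-1}}\le9\eta$. So this rule has average risk at most $9\eta$ under the prior.

The rules are the measurable maps $(\R^d)^S\to\cY_K$. They form a closed, bounded, convex subset of $L^2$ of the standard Gaussian measure, and this set is weakly compact. The risk at $\Sigma$ is convex in the rule. It is also continuous, by bounded convergence and because the samples have a density. Hence it is weakly lower semicontinuous. By the minimax theorem, every finite set of admissible matrices has a rule with risk at most $9\eta$ at each of its members. The finite intersection property gives one rule for all admissible matrices.
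\end{proof}

\section{Proof of Main Result}

\subsection{Proof of Lemma~\ref{lem:lin}}

Let $\varepsilon$ be a sufficiently small absolute constant. The variance of $|x|^2_{B^{-1}}$ is at most $2\Phi^2$. So $O(1/\varepsilon)$ samples estimate $\Phi$ within a factor $2$, except with probability $\varepsilon$. A failure contributes at most $\varepsilon\Phi$ to the final expectation. The claim is homogeneous in $x$, so we rescale and assume $1/8\le\Phi\le1/2$. Put
\[
\Lambda=(\kappa/\varepsilon^2)^{1/J},\qquad\eta=\frac{\varepsilon}{J\Lambda},\qquad\mu_j=T^{2j}\mu,\qquad M_0=\frac\kappa\varepsilon M .
\]
We will construct known matrices $M_{j+1}=(M_j+Y_j)/\Lambda$ for $0\le j<J$, and track
\[
V_j=\E_x\min_a\big\{|x-a|^2_{B^{-1}}+|a|^2_{M_j^{-1}}+\|a\|_*^2/\mu_j\big\}\le\Phi .
\]
The minimizer in \eqref{eq:v} satisfies $|a|_{B^{-1}}\le2|x|_{B^{-1}}$, and $M_0\succeq B/\varepsilon$. Hence $V_0\le\E v(x)+4\varepsilon\Phi$.

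\medskip\noindent\textbf{The linear part of the solution.}
Condition on $M_j$ and let $a(x)$ be the minimizer in $V_j$. Let $\bar a=\Pi a$, where $\Pi$ is the orthogonal projection onto linear functions of $x$. This projection fixes $x$ and contracts every quadratic norm. By Lemma~\ref{lem:aux}(b), $\E\|\bar a\|_*^2\le T^2\E\|a\|_*^2\le\mu_{j+1}$. Using $\bar a$ as a candidate in $V_{j+1}$ gives
\begin{equation}\label{eq:level}
V_{j+1}\le V_j+\Lambda\,\E_x|\bar a|^2_{(M_j+Y_j)^{-1}} .
\end{equation}

\medskip\noindent\textbf{Gaussian samples close to $\bar a$.}
Let $h(z)=\frac12\min_w\{|z-w|^2_{M_j}+\mu_j\|w\|^2\}$. This known convex function has conjugate $\frac12(|a|^2_{M_j^{-1}}+\|a\|_*^2/\mu_j)$. Its gradient is Lipschitz, and $0\preceq\nabla^2h\preceq M_j$ almost everywhere. If $z(x)$ is the solve \eqref{eq:solve} for $h$, then $a(x)=\nabla h(z(x))=x-Bz(x)$.

The map $x\mapsto z(x)$ is bi-Lipschitz. So almost surely $a$ has Jacobian
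\[
D(x)=G(B+G)^{-1},\qquad G=\nabla^2h(z(x)).
\]
Gaussian integration by parts gives $\bar a=(\E D)x$. Since $GM_j^{-1}G\preceq G$, every vector $x'$ satisfies
\begin{equation}\label{eq:contract}
|D(x)x'|_{M_j^{-1}}\le|x'|_{B^{-1}} .
\end{equation}

Let $\hat D$ be the average of $D$ over $n=\lceil\eta^{-2}\rceil$ independent samples. Finding the $n$ matrices $G$ takes $n$ solves, and each product with $\hat D$ takes $n$ more. By \eqref{eq:contract}, $\E|\hat Dx-\bar a|^2_{M_j^{-1}}\le\Phi/n\le\eta^2/2$. By Markov's inequality, $\E_x|\hat Dx-\bar a|^2_{M_j^{-1}}\le\eta$ except with probability $\eta$.

Fix such a $\hat D$ and let
\[
b=\hat Dx+\sqrt{\eta/d}\;M_j^{1/2}w,\qquad w\sim N(0,I).
\]
This is a nondegenerate Gaussian with $\E|b|^2_{M_j^{-1}}\le1$ and $\E|b-\bar a|^2_{M_j^{-1}}\le2\eta$.

\medskip\noindent\textbf{Learning the next metric.}
Apply Lemma~\ref{lem:learn} to $b$ and $\bar a$, with metric $M_j$, accuracy $3\eta$ and bound $T^2\mu_{j+1}/\eta$. It returns $Y_j$ with $\|Y_j\|\le T^2\mu_{j+1}/\eta$ and
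\[
\E|\bar a|^2_{(M_j+Y_j)^{-1}}\le2\cdot27\eta+2\cdot2\eta=58\eta .
\]
When $\hat D$ is bad we use $V_{j+1}\le1$. Together with \eqref{eq:level},
\begin{equation}\label{eq:level2}
\E V_{j+1}\le\E V_j+58\Lambda\eta+\eta\le\E V_j+60\varepsilon/J .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
We have $M_J=\varepsilon M+Y$, where $Y=\sum_{j<J}\Lambda^{j-J}Y_j$. Thus
\[
\|Y\|\le\frac{JT^2\mu_J}{\eta\Lambda}=\frac{J^2T^{2J+2}\mu}{\varepsilon}.
\]
Dropping the last term in $V_J$ and using $B+M_J\preceq(1+\varepsilon)(B+Y)$ gives $\E_x|x|^2_{(B+Y)^{-1}}\le(1+\varepsilon)V_J$. Summing \eqref{eq:level2} bounds the expectation of the right side by $\E v(x)+O(\varepsilon)\Phi$, as required. The number of samples and solves is $O(J\eta^{-5}\log2d)=O(J^6\kappa^{5/J}\log2d)$. \qed

\subsection{Proof of Lemma~\ref{lem:halve}}

In every round $M\preceq B\preceq(\kappa+2)M$. So Lemma~\ref{lem:lin} applies and gives the bound on $\|R\|$.

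Change coordinates so that $P=I$. Then $B\succeq I$ and $x=B^{1-q}\xi$. Put $y=B^{-1}x$, so that $\Phi=\E|y|_B^2=\tr B^{1-2q}$. The desired conclusion is $B\succeq\frac32I$, and once true it stays true. Consider a round in which it is false.

Let $B_+=B+Y$ and $\Phi_+=\tr B_+^{1-2q}\le\Phi$. If $e$ is a unit eigenvector of $B_+^{-1}$ with eigenvalue $\sigma$, Jensen's inequality gives $e^\top B^{2-2q}e\ge(e^\top B^{-1}e)^{2q-2}\ge\sigma^{2q-2}$. Hence $\Phi_+\le\tr(B^{2-2q}B_+^{-1})=\E_x|x|^2_{B_+^{-1}}$. By Lemma~\ref{lem:lin},
\begin{equation}\label{eq:potential}
\E\Phi_+\le\Phi-\E L+10^{-3}\Phi,\qquad\text{where } L=|y|_B^2-v(x)=|y-z|_B^2+\mu\|z\|^2 .
\end{equation}

Optimality of $z$ under scaling gives $v(x)=|z|_B^2+\mu\|z\|^2$. Let $\mathcal E$ be the event $z^\top Hz\le-\mu\|z\|^2$, on which the algorithm stops. Off $\mathcal E$ we have $2|z|^2\le|z|_B^2-z^\top Hz\le|y|_B^2-L$. Therefore, off $\mathcal E$,
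\begin{equation}\label{eq:offE}
|y|^2\le1.2|z|^2+6|y-z|^2\le0.6|y|_B^2+5.4L .
\end{equation}
On the other hand $\Phi\ge(2/3)^{2q-1}$, so H\"older's inequality gives
\[
\E|y|^2=\tr B^{-2q}\ge(\Phi/d)^{1/(2q-1)}\Phi\ge\tfrac23e^{-1/40}\Phi\ge0.65\,\Phi .
\]
Use \eqref{eq:offE} off $\mathcal E$ and $|y|\le|y|_B$ on $\mathcal E$. Since $\E|y|_B^4\le3\Phi^2$,
\[
5.4\,\E L\ge\big(0.05-0.4\sqrt{3\Pr(\mathcal E)}\big)\Phi .
\]
If $\Pr(\mathcal E)\le10^{-3}$, then $\E L\ge0.005\,\Phi$, and \eqref{eq:potential} gives $\E\Phi_+\le0.996\,\Phi$. Otherwise the algorithm stops with probability at least $10^{-3}$.

Let $Z_t$ equal $\Phi$ after $t$ rounds if the algorithm is still running and $B\not\succeq\frac32I$, and let $Z_t=0$ otherwise. In both cases above, $\E Z_{t+1}\le0.999\,\E Z_t$. Also $Z_0\le d$, and $Z_t\ne0$ implies $Z_t\ge(2/3)^{2q-1}$. By Markov's inequality, $\Pr(Z_N\ne0)\le\delta$. \qed

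\subsection{Proof of Lemma~\ref{lem:search}}

We make $O(\chi_0)$ calls to Halve and divide the failure probability equally among them. Thus $N=O(\chi_0)$.

\medskip\noindent\textbf{Finding a preconditioner.}
Start with $P=\ell I$, so that $-P\preceq H\preceq P$ and $\|P\|\le\ell d$. Call Halve on $H$ and on $-H$ with threshold $2\ell$. Neither call can return a direction, because $\|H\|\le\ell$. So they return matrices $R_+$ and $R_-$. Replace $P$ by $P/2+R_++R_-$, which preserves $-P\preceq H\preceq P$. The new norm is at most $\|P\|/2+4K_0\ell$. After $\lceil\log_2d\rceil$ repetitions, $\|P\|\le9K_0\ell$.

\medskip\noindent\textbf{Finding a certificate.}
Start with $Q=P$ and repeat the following $\lceil\log_2(\ell/\gamma)\rceil$ times. Call Halve$(H,Q,\gamma)$. If it returns a direction, output that direction. Otherwise replace $Q$ by $Q/2+R$. Throughout, $H\succeq-Q$ and $Q\succeq\gamma P/(2\ell)$, so $H\preceq(2\ell/\gamma)Q$. At the end $\|Q\|\le11K_0\gamma$.

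\medskip
A sample of $x$ costs $q-1=O(\chi_0)$ solves, and every solve has condition number $O(\ell/\gamma)$. Appendix~\ref{app:precision} shows that accuracy $\log(1/\zeta)=O(J\chi_0^2)$ suffices. Theorem~\ref{thm:agd} and Lemma~\ref{lem:lin} then give the stated number of products. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $n=\lceil3\Delta\rho^2/\gamma^3\rceil+1$, and give each call to Curvature-Search failure probability $\delta/n$. Then $\chi_0=O(\chi+\log K)$. For large $C_0$, the certificates therefore satisfy $\|Q\|\le K\gamma$. Assume that the first $n$ calls succeed.

If a direction is returned, then
\[
f(x_{t+1})-f(x_t)\le-\frac{\gamma r^2}2+\frac{\rho r^3}6=-\frac{\gamma^3}{3\rho^2}.
\]
Suppose that $Q$ is returned and $\|s\|>r$. The model minimized by $s$ is convex, vanishes at $0$ and is nonpositive at $s$. So it is nonpositive at $s'=rs/\|s\|$. Hence $\la g,s'\ra+\frac12s'^\top Hs'\le-\gamma r^2/2$, and $f$ decreases by the same amount. The algorithm therefore stops within $n$ iterations.

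When it stops, $\|s\|\le r$. Optimality of $s$ gives $\|g+Hs\|_*\le(2K+1)\gamma\|s\|\le3K\gamma r$. Thus
\[
\|\nabla f(x_t+s)\|_*\le3K\gamma r+\frac{\rho r^2}2\le\epsilon,\qquad\lambda(\nabla^2f(x_t+s))\ge-K\gamma-\rho r\ge-\sqrt{\rho\epsilon}.
\]
Computing $s$ is one solve with $M=Q$ and condition number $O(\ell/\gamma)$. Finally, $n=O(K^3\Delta\sqrt\rho\,\epsilon^{-3/2})$ and $\ell/\gamma=4K\kappa$. Multiplying $n$ by the cost in Lemma~\ref{lem:search} proves the theorem. \qed

\subsection{Inexact solves}\label{app:precision}

Scale so that $\ell=1$. Every $P$ and $Q$ above is at least $\gamma I/(4d)$. Every added matrix $Y$ obeys a deterministic bound on $\|Y\|$, which also bounds its largest eigenvalue. Hence, until a call to Halve fails, the matrices $P,Q,B,M_j$ have eigenvalues in $[1/\cR,\cR]$, where $\log\cR=O(J\chi_0)$. We take $\cR\ge d/(\gamma\eta)$.

Call a quantity \emph{negligible} if it is at most $\cR^{-C}$, for a constant $C$ that we may choose. With $\log(1/\zeta)=O(J\chi_0^2)$, a chain of $q$ linear solves has negligible relative error. So does a subsequent solve with $h=\frac\mu2\|\cdot\|^2$, since its solution $z$ is $\cR$-Lipschitz in $x$ and $|x|\le\cR^{O(1)}|z|$. Solves are used in four places.

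\begin{enumerate}
\item \emph{The test in Halve.} The computed value of $z^\top Hz/\|z\|^2$ has error below $\gamma/4$. So the test still succeeds on $\mathcal E$, and any returned direction satisfies $u^\top Hu\le-\gamma$.

\item \emph{The estimate of $\Phi$.} Only constant relative accuracy is needed.

\item \emph{The step $s$.} The minimum value of the model is $-\frac12(|s|^2_{H+2Q}+\gamma\|s\|^2)$. A negligible relative error keeps the value nonpositive and keeps $\|g+Hs\|_*\le3K\gamma\|s\|$. These are the only two properties used.

\item \emph{The input of the learning rule.} In computing $D$, replace $h$ by its convolution $h_\sigma$ with $N(0,\sigma^2M_j^{-1})$, shifted to vanish at $0$, where $\sigma=\cR^{-C}$. We still have $0\preceq\nabla^2h_\sigma\preceq M_j$, so \eqref{eq:contract} holds. The gradient of $h$ changes by at most $\sigma\sqrt d$ in the $M_j^{-1}$-norm. By strong convexity of \eqref{eq:solve}, $a(x)$ changes negligibly, uniformly in $x$. So $(\E D)x$ stays negligibly close to $\bar a$ in mean square.

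The Hessian of $h_\sigma$ is $(\cR^{O(1)}/\sigma)$-Lipschitz. Evaluating it at the computed points therefore changes $\hat D$ negligibly in mean square, once $\zeta$ is small enough relative to $\sigma$. The bound $\eta^2/2$ becomes at most $\eta^2$, which is all that Markov's inequality required.

Now condition on the computed matrices $G$. Each product $\hat Dx$ has negligible expected error, and the Gaussian noise in $b$ is added afterwards. So the input of the rule is within total variation distance $\eta$ of exact independent copies of $b$. This adds at most $\eta$ to $\E V_{j+1}$, which the constant $60$ in \eqref{eq:level2} allows.
\end{enumerate}

\section{Proof of Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:converse}}

For the upper bound, run Curvature-Search with $J=1$, $\delta=1/3$ and threshold $2/n$. Choose $n=(2T\log3d)^{O(1)}$ so that a certificate has $\|Q\|<1/8$. A certificate then rules out the first case of the test, and a direction rules out the second.

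For the lower bound we use two classical results. Let $L=1+\log_2d$.
\begin{itemize}
\item \emph{Type and cotype duality, with Pisier's bound on the $K$-convexity constant} \cite{pisier89,tj}. There are vectors $a_i$ with $\sum_i\|a_i\|_*^2=1$ and $\omega:=(\E\|\sum_ig_ia_i\|_*^2)^{1/2}\le CL/T$.
\item \emph{Chevet's inequality} \cite{tj}. If $\|\Psi v\|_*\le\alpha|v|$ for all $v$, and the square matrix $G'$ and the vector $g$ have independent standard normal entries, then $\E\|\Psi G'\Psi^\top\|\le2\alpha\,\E\|\Psi g\|_*$.
\end{itemize}

\medskip\noindent\textbf{Selecting directions.}
We use a greedy selection of the kind found in \cite{mp}. Let $U=(\sum_ia_ia_i^\top)^{1/2}$, and write $a_i=Uv_i$ with $\sum_iv_iv_i^\top\preceq I$. Choose an orthonormal basis $o_1,\dots,o_d$ so that $o_k$ maximizes $\|Uo\|_*$ among Euclidean unit vectors orthogonal to $o_1,\dots,o_{k-1}$. Call the maximum $\beta_k$. Splitting each $v_i$ along the blocks $2^j\le k<2^{j+1}$ gives
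\[
1=\Big(\sum_i\|Uv_i\|_*^2\Big)^{1/2}\le\sum_j2^{j/2}\beta_{2^j}.
\]
Let $k$ be the power of two that maximizes $\sqrt k\beta_k$, so that $\sqrt k\beta_k\ge1/L$. If $k=1$, then $\omega\ge\beta_1\ge1/L$. In that case $T\le CL^2$, and the claim holds because one query is always needed.

Otherwise put $m=k/2$ and $\Psi=U[o_{m+1},\dots,o_k]/\beta_k$. Maximality gives $\beta_m\le\sqrt2\beta_k$. So every column of $\Psi$ has dual norm at least $1$, and
\[
\|\Psi v\|_*\le\sqrt2|v|,\qquad\E\|\Psi g\|_*\le\omega L\sqrt{2m}.
\]

\medskip\noindent\textbf{The hard functions.}
Let $G=(G'+G'^\top)/\sqrt2$ be of size $m\times m$, and let $\sigma=\gamma/(120\,\omega L\sqrt m)$. Put $Z_0=\sigma G$ and $Z_i=\sigma G-\frac14e_ie_i^\top$ for $1\le i\le m$. Let $f_i(x)=\frac12x^\top\Psi Z_i\Psi^\top x$.

By the inequalities of Chevet and Markov, $\|\Psi Z_0\Psi^\top\|\le\gamma$ with probability at least $19/20$. On this event all the $f_i$ are $1$-smooth, $\lambda(\nabla^2f_0)\ge-\gamma$, and $\lambda(\nabla^2f_i)\le-1/8$ for $i\ge1$.

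A query to $f_i$ can be answered with one product by $Z_i$. So a test with $q$ queries gives a test that multiplies $Z_i$ by at most $q$ adaptively chosen orthonormal vectors $w_1,w_2,\dots$. Let $\mathbb P_i$ be the law of its transcript. Correctness forces $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\ge1/3-1/10$. By Pinsker's inequality, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge1/10$.

We bound this divergence as in \cite{ser}. Let $\Pi_j$ project onto the orthogonal complement of $w_1,\dots,w_{j-1}$. The new information at step $j$ is $\Pi_jZ_iw_j$. By orthogonal invariance of $G$, given the past this vector is normal with covariance $\sigma^2(\Pi_j+w_jw_j^\top)$. Its mean is $0$ under $\mathbb P_0$ and $-\frac14\la w_j,e_i\ra\Pi_je_i$ under $\mathbb P_i$. The chain rule gives
\[
\frac m{10}\le\sum_{i=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\sum_j\sum_{i=1}^m\frac{\E_0\la w_j,e_i\ra^2}{32\sigma^2}\le\frac q{32\sigma^2}.
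\]
Hence $q\ge3m\sigma^2=\Omega(\gamma^2T^2/L^4)$. \qed

\subsection{Proof of Theorem~\ref{thm:separation}}

We place a chain function of the type used in \cite{cdhs21} along one branch of a large tree.

\medskip\noindent\textbf{The norm.}
Let $b$ be a large integer and $n=b^4$. For $y\in\R^n$ define
\[
\mathcal N(y)=\max\Big\{\Big(y_1^2+\sum_{j=1}^{n-1}(y_{j+1}-y_j)^2\Big)^{1/2},\ \ \frac{|y|}{\sqrt b},\ \ \max_j|y_j|,\ \ \frac1b\Big|\sum_jy_j\Big|\Big\}.
\]
Then $\mathcal N(y)\le\sqrt n|y|$, and $\mathcal N^2$ is a maximum of $n+3$ positive semidefinite quadratic forms.

Take a rooted tree of depth $n$ in which every internal node has $n^6$ children. Assign to the non-root nodes Euclidean unit vectors $\xi\in\R^d$ whose pairwise inner products are at most $n^{-6}$ in absolute value. Normalized random sign vectors achieve this with $d=\Theta(n^{13}\log n)$. Any set of at most $n^6$ of these vectors satisfies
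\begin{equation}\label{eq:frame}
\sum\xi\xi^\top\preceq2I .
\end{equation}
For a branch $w$, let $\Xi_w$ be the $d\times n$ matrix of its vectors, in order of depth. Define
\[
\|x\|=\max\Big\{\frac{|x|}{\sqrt n},\ \max_w\mathcal N(\Xi_w^\top x)\Big\}.
\]

\medskip\noindent\textbf{The type constant.}
Let $\sum_i\|v_i\|^2\le1$ and $g=\sum_ig_iv_i$. Then $\E|g|^2\le n$, and every quadratic form in the definition of $\|g\|^2$ has mean at most $1$. A nonnegative Gaussian quadratic form $Z$ of mean at most $1$ satisfies $\E e^{Z/4}\le\sqrt2$. So a maximum of $m$ such forms has mean $O(\log2m)$.

Call a node \emph{heavy} if $\E\la\xi,g\ra^2\ge n^{-4}$, and \emph{light} otherwise. By \eqref{eq:frame} there are at most $2n^5$ heavy nodes. The maximum of $\la\xi,g\ra^2$ over the light nodes has mean $O(n^{-3}\log n)$.

Group the branches by their deepest heavy node, with one more group for branches that have none. Choose a representative of each group. The maximum of $\mathcal N(\Xi_w^\top g)^2$ over the representatives has mean $O(\log n)$. A branch $w$ differs from its representative $w'$ only in light nodes. Hence
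\[
\E\max_w\mathcal N\big((\Xi_w-\Xi_{w'})^\top g\big)^2\le4n^2\cdot O(n^{-3}\log n).
\]
This proves $T^2=O(\log n)$.

\medskip\noindent\textbf{Part (b).}
Walk down from the root. At each step take two children $\xi',\xi''$ of the current node and a uniform sign. Move to $\xi'$ if the sign is $+$ and to $\xi''$ otherwise, and add $\pm(\xi'-\xi'')$ to a vector $x$, initially $0$. The increments are martingale differences of norm at most $2$. So after $n$ steps $\E h(x)\le2Sn$.

For the branch $w$ that was followed, every entry of $\Xi_w^\top x$ is at least $1/2$. Hence $\|x\|\ge n/(2b)$, and $S\ge b^2/16$. We will take $b^2=\Theta(1/\epsilon)$.

\medskip\noindent\textbf{Part (a): the hard function.}
Fix a smooth $\phi:\R\to[0,1]$ that vanishes at $0$ and on $[1,\infty)$, and equals $1$ on $(-\infty,-\frac14]\cup[\frac14,\frac34]$. With the convention $y_0=1$, let
\[
F(y)=\frac12\sum_{j=0}^{n-1}(y_{j+1}-y_j)^2+\frac1{b^2}\sum_{j=1}^n\int_{y_j}^\infty\phi .
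\]
Then $F\ge0$ and $F(0)\le2b^2$. In the norm $\mathcal N$, the second derivative of $F$ is $O(1)$. The third is $O(1/b)$, because $\sum_j|u_ju_j'u_j''|\le b\,\mathcal N(u)\mathcal N(u')\mathcal N(u'')$. If $y_j=0$ for all $j\ge t$, then $\nabla F(y)$ is supported on $\{1,\dots,t\}$.

Fix a deterministic algorithm that makes at most $n/2$ queries $x_1,x_2,\dots$, counting its output as a query. We take the initial point to be $0$ and let
\[
f(x)=c\,b^{-2}F(b\,\widetilde\Xi^\top x),\qquad\widetilde\Xi=[\tilde\xi_1,\dots,\tilde\xi_n],
\]
where the columns are chosen while the algorithm runs. After query $t$, the span of $x_1,\dots,x_t,\tilde\xi_1,\dots,\tilde\xi_{t-1}$ has dimension at most $2n$. By \eqref{eq:frame}, some child $\xi_t$ of the current node has squared projection at most $4n^{-5}$ on this span. Move to that child, and let $\tilde\xi_t$ be its normalized component orthogonal to the span. After the last query, complete the branch $w$ in the same way.

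The answer to query $t$ depends only on $\tilde\xi_1,\dots,\tilde\xi_t$, so the construction is consistent. At every query, $y=b\,\widetilde\Xi^\top x_t$ has $y_j=0$ for all $j\ge n/2$.

The Euclidean operator norm of $\widetilde\Xi-\Xi_w$ is at most $4n^{-2}$. Hence $\mathcal N(\widetilde\Xi^\top x)\le2\|x\|$, and for a small absolute $c$ the function $f$ has $\ell,\rho,\Delta\le1$.

Let $I$ be an interval of at most $10b$ indices. For any branch $w'$, the vector $\Xi_{w'}^\top\widetilde\Xi\mathbf 1_I$ is within Euclidean distance $7n^{-3/2}$ of $\mathbf 1_{I'}$, where $I'$ is the part of $I$ on which $w$ and $w'$ agree. Since $I'$ is an interval, $\mathcal N(\mathbf 1_{I'})\le10$. Thus $\|\widetilde\Xi\mathbf 1_I\|\le11$.

\medskip\noindent\textbf{Part (a): the gradient is large.}
Suppose that some query $x$ has $\|\nabla f(x)\|_*\le c/(1100b^2)$. Let $y=b\,\widetilde\Xi^\top x$, and define the slopes $p_j=b(y_{j+1}-y_j)$. Pairing $\nabla f(x)$ with the vectors $\widetilde\Xi\mathbf 1_I$ gives
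\begin{equation}\label{eq:slope}
p_k\le p_i-\frac1b\sum_{i<j\le k}\phi(y_j)+0.01\qquad\text{whenever }0\le i\le k\le i+10b,\ k<n .
\end{equation}
All indices used below are at most $n/2+12b<n$.

First we show that $\min_jy_j>-1/2$. Otherwise let the minimum be $y_{i+1}\le-1/2$, so that $p_i\le0$. By \eqref{eq:slope}, the next $b$ slopes are at most $0.01$. Hence $\phi(y_j)=1$ for $i<j\le i+b$. Applying \eqref{eq:slope} again gives $p_k\le0.01-(k-i)/b$ in this range. Summing gives $y_{i+b+1}<y_{i+1}$, a contradiction.

Now let $i$ be the first index with $y_{i+1}\le1/2$. Then $y_i>1/2$ and $p_i<0$. By \eqref{eq:slope}, $y_j\le0.51$ for $i<j\le i+b+1$. Suppose that $p_k>-1/5$ for all $i\le k\le i+b$. Then $y_j\ge0.3$ and $\phi(y_j)=1$ for $i<j\le i+b$, and \eqref{eq:slope} gives $p_{i+b}\le-0.99$, which is impossible. So $p_k\le-1/5$ for some $k$ in this range. By \eqref{eq:slope}, the next $10b$ slopes are at most $-0.19$. Hence $y_{k+10b+1}\le0.51-1.9<-1/2$, contradicting the previous paragraph.

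Take $b=\lfloor\sqrt{c/(1100\epsilon)}\rfloor$. Then none of the $n/2=\Omega(\epsilon^{-2})$ queries is $\epsilon$-first-order stationary. The randomized upper bound follows from Theorem~\ref{thm:main}, since $T^2$ and $\log d$ are both $O(\log(1/\epsilon))$. \qed

\section{Auxiliary Lemma}

The following consequences of type 2 are classical in substance \cite{pisier89,tj}. We include the short proofs.

\begin{lemma}\label{lem:aux}
Let $g$ be a Gaussian vector in $\R^d$ and let $K>0$.
\begin{enumerate}
\item[(a)] $\max_{Y\in\cY_K}\E|g|_Y^2\ge K\,\E\|g\|^2/T^2$.
\item[(b)] Let $\Pi$ be the orthogonal projection of $L^2$ onto the linear functions of $g$, applied to each coordinate. Then $\E\|\Pi a\|_*^2\le T^2\,\E\|a\|_*^2$ for every square-integrable $a=a(g)$.
\item[(c)] $\min_{Y\in\cY_K}\E|g|^2_{(I+Y)^{-1}}\le\E\min_a\{|g-a|^2+T^2\|a\|_*^2/K\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
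(a) Assume $K=1$ and $\Sigma=\E gg^\top\ne0$, and let $\tau$ be the maximum. The set $\mathcal C=\{\E FF^\top-P:\E\|F\|^2\le1,\ P\succeq0\}$ is closed and convex. A linear functional $\tr(Y\,\cdot)$ is bounded above on $\mathcal C$ only if $Y\succeq0$, and then its supremum is $\|Y\|$. Since $\tr(Y\Sigma)\le\tau\|Y\|$ for all such $Y$, separation gives $\Sigma/\tau\in\mathcal C$. Now \eqref{eq:type} gives $\E\|g\|^2\le\tau T^2$.

(b) For any $F=F(g)$, the vector $\Pi F$ is Gaussian with covariance at most $\E FF^\top$. By \eqref{eq:type}, $\E\|\Pi F\|^2\le T^2\E\|F\|^2$. The identity $\E\la\Pi a,F\ra=\E\la a,\Pi F\ra$ transfers this bound to the dual norm.

(c) Let $Y$ be a minimizer and let $z=(I+Y)^{-1}g$. By first-order optimality, $Y$ maximizes $Y'\mapsto\E|z|^2_{Y'}$ over $\cY_K$. Applying (a) to $z$,
\[
\E|g|^2_{(I+Y)^{-1}}=\E\big[2\la g,z\ra-|z|^2-|z|_Y^2\big]\le\E\big[2\la g,z\ra-|z|^2-K\|z\|^2/T^2\big].
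\]
The claim follows from the duality \eqref{eq:v} with $B=I$ and $\mu=K/T^2$.
\end{proof}

\end{document}
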